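# An elementary proof of convergence rate estimates for power penalty methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov and Solodov proved the following for a stationary point of a nonlinear program that has a unique Lagrange multiplier and satisfies the second-order sufficient optimality condition. Minimizers of a power penalty function over a small ball around this point approach it at the rate $O(c^{-1/(q-1)})$, where $c$ is the penalty parameter and $q>1$ is the exponent. For $q\in(0,1]$ they coincide with it for large $c$. Their proof rests on Robinson's sensitivity theory. We give a short proof of the theorem, for the same class of penalties, that uses only compactness and Taylor's formula. It compares the minimizer with a single test point and needs no optimality conditions for any perturbed problem. We also obtain directly their multiplier estimates for the $\ell_q$ penalty with $q>1$, and their uniqueness and Lipschitz continuity theorem for the quadratic penalty under linear independence and strong second-order sufficiency. An example shows that uniqueness can fail under ordinary second-order sufficiency, which answers a question they raised.

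**Keywords** Power penalty · Convergence rate · Exact penalty · Strict Mangasarian–Fromovitz constraint qualification · Second-order sufficiency

**Mathematics Subject Classification** 90C30 · 90C31 · 65K05

## 1 Introduction

Consider the problem

$$\text{minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$. Infeasibility of $x$ is measured by $\Psi(x)=(h(x),\max\{0,g(x)\})$. A power penalty function has the form

$$\varphi_c(x)=f(x)+c\psi(x),\qquad \psi(x)=(\rho(\Psi(x)))^q, \tag{1.2}$$

where $c>0$, $q>0$, and $\rho$ is a norm or a more general function, as specified in Sect. 2. The Euclidean norm with $q=2$ gives the quadratic penalty. Given a stationary point $\bar x$ of (1.1) and a small $\delta>0$, we are interested in the distance to $\bar x$ from a global solution $x_c$ of the subproblem

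$$\text{minimize } \varphi_c(x)\ \text{ subject to }\ x\in B(\bar x,\delta). \tag{1.3}$$

For the quadratic penalty, the estimate $x_c-\bar x=O(1/c)$ goes back to [2, 11]. Its classical assumptions are the linear independence constraint qualification (LICQ), strict complementarity, and the second-order sufficient optimality condition (SOSC). Avakov, Arutyunov and Izmailov [1] obtained the slower rate $O(1/c^{1/2})$ from SOSC alone. The main theorem of Izmailov and Solodov [8, Theorem 3.1] assumes SOSC and the strict Mangasarian–Fromovitz constraint qualification (SMFCQ), that is, uniqueness of the Lagrange multiplier. It asserts that, as $c\to+\infty$,

$$x_c-\bar x=O\left(\frac1{c^{1/(q-1)}}\right),\qquad \Psi(x_c)=O\left(\frac1{c^{1/(q-1)}}\right) \tag{1.4}$$

if $q>1$, and that $x_c=\bar x$ for all large $c$ if $q\le1$.

The difficulty lies in the bound $x_c-\bar x=O(\|\Psi(x_c)\|)$. The proof in [8] uses strict local optimality of $\bar x$ and the general convergence theorem for penalty methods to get $x_c\to\bar x$. It then identifies $x_c$ as a solution of a perturbation of (1.1), and invokes the upper Lipschitz stability theorem that Robinson derived from his theory of generalized equations [14]. Direct proofs of such stability for Karush–Kuhn–Tucker points are available [5, 10]. To use them here, however, one must still show that $x_c$ is such a point of the perturbed problem. Since $\rho$ need not be differentiable, this takes a multiplier rule and a constraint qualification that persists under the perturbation.

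Our proof dispenses with all these steps. We construct a point $u$ within $O(\|\Psi(x_c)\|)$ of $\bar x$ at which the penalty is no larger than at $x_c$, and the constraint term of the Lagrangian is no smaller. Minimality of $x_c$ then says that both the objective and the Lagrangian are at least as large at $u$ as at $x_c$. These are the two inequalities used in the textbook proof that SOSC implies strict local optimality, except that $u$ stands in place of $\bar x$. If $x_c$ were much farther from $\bar x$ than $u$ is, that proof would go through unchanged and contradict SOSC. The point $u$ comes from one minimization over a ball.

The individual devices are not new.

- The use of monotonicity of $\rho$ to compare objective values comes from [1]. The final passage to (1.4) is that of [8].
- Comparing Lagrangian values, with the constraints that have positive multipliers held as equalities, is a technique of sensitivity analysis; see [15] and [3, Chapter 4], where the feasible points are supplied by stability theorems for constraint systems.
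- Lemma 2.1 below is a dual form of SMFCQ; cf. [9].
- Lemma 3.1 is an instance of Robinson's stability theorem [12]. We prove it in a few lines by a finite-dimensional version of Ioffe's variational argument [6, 7].
- Arguing by normalized sequences is standard; see [4, 5].

Our contribution is to apply these devices to the penalty function itself, which yields a complete proof that relies on none of the cited results. To our knowledge, no such proof has been given before.

Section 2 fixes the assumptions and records the one consequence of SMFCQ that we need. Section 3 proves the main theorem. Section 4 gives direct proofs of the other two principal results of [8], and Sect. 5 answers the question on uniqueness left open there. Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $B(\bar x,\delta)$ is the closed ball with center $\bar x$ and radius $\delta$. Maxima, minima and inequalities for vectors are taken componentwise. For an index set $J$, the vector $z_J$ consists of the components $z_i$, $i\in J$.

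## 2 Preliminaries

As in [8], the function $\rho:\mathbb R^l\times\mathbb R^m\to\mathbb R_+$ in (1.2) is subject to three conditions:

(i) $\rho$ vanishes at the origin and only there, and is continuous near the origin;

(ii) $\rho(y,z^1)\le\rho(y,z^2)$ whenever $0\le z^1\le z^2$;

(iii) $\|(y,z)\|=O(\rho(y,z))$ as $(y,z)\to(0,0)$.

Write $F=(h,g)$ and $\nu=(\lambda,\mu)\in\mathbb R^l\times\mathbb R^m$, so that the Lagrangian of (1.1) is

$$L(x,\nu)=f(x)+\langle\nu,F(x)\rangle.$$

Let $\bar x$ be feasible, and set $A=\{i\mid g_i(\bar x)=0\}$. A Lagrange multiplier at $\bar x$ is a vector $\nu$ with $\frac{\partial L}{\partial x}(\bar x,\nu)=0$, $\mu\ge0$, and $\mu_i=0$ for $i\notin A$. The point $\bar x$ is *stationary* if a multiplier exists, and *SMFCQ* holds if there is exactly one. We denote it by $\bar\nu=(\bar\lambda,\bar\mu)$ and put

$$A_+=\{i\mid\bar\mu_i>0\},\qquad H=\frac{\partial^2L}{\partial x^2}(\bar x,\bar\nu).$$

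*SOSC* means that $\langle H\xi,\xi\rangle>0$ for every nonzero $\xi$ in the critical cone

$$C=\{\xi\mid h'(\bar x)\xi=0,\ g_A'(\bar x)\xi\le0,\ \langle f'(\bar x),\xi\rangle\le0\}.$$

We always assume that $f$, $h$ and $g$ are twice differentiable at $\bar x$. Thus they are differentiable near $\bar x$, and their derivatives are differentiable, hence continuous, at $\bar x$. Taylor's formula gives

$$L(x,\bar\nu)=f(\bar x)+\tfrac12\langle H(x-\bar x),x-\bar x\rangle+o(\|x-\bar x\|^2). \tag{2.1}$$

SMFCQ enters only through the following lemma, which concerns the closed cone

$$K=\{(\eta,\zeta)\in\mathbb R^l\times\mathbb R^m\mid \zeta_i\ge0\ \text{ for } i\in A\setminus A_+,\ \ \zeta_i=0\ \text{ for } i\notin A\}.$$

**Lemma 2.1** *Let $f$, $h$ and $g$ be twice differentiable at a stationary point $\bar x$ satisfying SMFCQ.*

*Then there exist $\kappa>0$ and $\varepsilon>0$ such that, at every $x\in B(\bar x,\varepsilon)$, the three mappings are differentiable, $g_i(x)<0$ for $i\notin A$, and*

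$$\|F'(x)^\top\omega\|\ge\kappa\|\omega\|\quad\forall\,\omega\in K. \tag{2.2}$$

*Proof* If $\omega\in K$ and $F'(\bar x)^\top\omega=0$, then $\bar\nu+t\omega$ is a Lagrange multiplier for small $t>0$, so $\omega=0$. By compactness, $\|F'(\bar x)^\top\omega\|$ is bounded below by some $2\kappa>0$ on the unit vectors of $K$. Now use continuity of $F'$ and $g$ at $\bar x$. □

## 3 The primal estimate for a general power penalty

We first construct the test point.

**Lemma 3.1** *Under the assumptions of Lemma 2.1, for every $(y,z)\in\mathbb R^l\times\mathbb R^m$ with $\|(y,z)\|<\kappa\varepsilon/2$ there exists $u$ such that $\|u-\bar x\|\le(2/\kappa)\|(y,z)\|$ and*

$$h(u)=y,\qquad g_i(u)=z_i\ \text{ for } i\in A_+,\qquad g_i(u)\le0\ \text{ for } i\notin A_+. \tag{3.1}$$

*Proof* Let $r(x)\in\mathbb R^l\times\mathbb R^m$ be the residual of (3.1). Its components are $h(x)-y$, then $g_i(x)-z_i$ for $i\in A_+$, and $\max\{0,g_i(x)\}$ for $i\notin A_+$. On $B(\bar x,\varepsilon)$ we have $r(x)\in K$, and $\|r(\cdot)\|^2$ is differentiable with gradient $2F'(x)^\top r(x)$.

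Let $u$ minimize

$$\|r(x)\|+\frac\kappa2\|x-\bar x\|$$

over $B(\bar x,\varepsilon)$. Comparison with $\bar x$ gives $\frac\kappa2\|u-\bar x\|\le\|r(\bar x)\|\le\|(y,z)\|$. This is the required bound, and it places $u$ in the interior of the ball.

Suppose that $r(u)\ne0$. Then $\|r(\cdot)\|$ has at $u$ the gradient $F'(u)^\top r(u)/\|r(u)\|$, whose norm is at least $\kappa$ by (2.2). Moving from $u$ against this gradient decreases the first term at a rate of at least $\kappa$, and increases the second at a rate of at most $\kappa/2$. This contradicts minimality, so $r(u)=0$. □

The next statement contains [8, Theorem 3.1]. Its constants are uniform in $c$ and $\delta$, and it omits the assumption made there that $h$ and $g$ are continuously differentiable near $\bar x$.

**Theorem 3.1** *Let $f$, $h$ and $g$ be twice differentiable at a stationary point $\bar x$ of problem (1.1), and let SMFCQ and SOSC hold. Let $\varphi_c$ be given by (1.2), with $q>0$ and with $\rho$ satisfying (i)–(iii).*

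*Then there exist $\bar\delta>0$ and $M>0$ such that, for all $\delta\in(0,\bar\delta]$ and $c>0$, problem (1.3) has a global solution, and every global solution $x_c$ satisfies*

$$\|x_c-\bar x\|\le M\|\Psi(x_c)\|. \tag{3.2}$$

*Moreover:*

- *If $q>1$, then $\|x_c-\bar x\|+\|\Psi(x_c)\|\le Mc^{-1/(q-1)}$.*
- *If $q\in(0,1]$, then $x_c=\bar x$ whenever $c>M$.*

*Proof* Solutions exist for small $\delta$ because $\varphi_c$ is continuous near $\bar x$.

Suppose that no $\bar\delta$ and $M$ make (3.2) valid. Then for each $k$ there is a global solution $x^k$ of (1.3), with some $c_k>0$ and $\delta_k\le1/k$, such that

$$t_k:=\|x^k-\bar x\|>k\|\Psi(x^k)\|.$$

Thus $t_k\to0$ and $\Psi(x^k)=o(t_k)$. Passing to a subsequence, we may assume that $(x^k-\bar x)/t_k\to\xi\ne0$.

For large $k$, let $u^k$ be given by Lemma 3.1 with $(y,z)=\Psi(x^k)$. Then $u^k-\bar x=o(t_k)$, so eventually $u^k\in B(\bar x,\delta_k)$ and $\varphi_{c_k}(x^k)\le\varphi_{c_k}(u^k)$. By (3.1),

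$$h(u^k)=h(x^k),\qquad \max\{0,g(u^k)\}\le\max\{0,g(x^k)\}.$$

Hence $\psi(u^k)\le\psi(x^k)$ by (ii), and therefore

$$f(x^k)\le f(u^k). \tag{3.3}$$

Since $\bar\mu$ is nonnegative and vanishes outside $A_+$, (3.1) also gives

$$\langle\bar\nu,F(x^k)\rangle\le\langle\bar\nu,\Psi(x^k)\rangle=\langle\bar\nu,F(u^k)\rangle.$$

Adding this to (3.3), we get

$$L(x^k,\bar\nu)\le L(u^k,\bar\nu). \tag{3.4}$$

From $\Psi(x^k)=o(t_k)$ and (3.3) we have

$$h(x^k)=o(t_k),\qquad g_A(x^k)\le o(t_k),\qquad f(x^k)-f(\bar x)\le o(t_k).$$

Dividing by $t_k$ and passing to the limit shows that $\xi\in C$. On the other hand, (2.1) turns (3.4) into $\frac12t_k^2\langle H\xi,\xi\rangle\le o(t_k^2)$, so $\langle H\xi,\xi\rangle\le0$. This contradicts SOSC and proves (3.2).

Using (iii), reduce $\bar\delta$ so that, for some $a>0$ and all $x\in B(\bar x,\bar\delta)$,

$$\|\Psi(x)\|\le1,\qquad\|\Psi(x)\|^q\le a\psi(x),\qquad f(\bar x)-f(x)\le a\|x-\bar x\|.$$

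Since $\varphi_c(x_c)\le\varphi_c(\bar x)=f(\bar x)$, we obtain

$$c\|\Psi(x_c)\|^q\le a\,(f(\bar x)-f(x_c))\le a^2\|x_c-\bar x\|\le a^2M\|\Psi(x_c)\|. \tag{3.5}$$

If $\Psi(x_c)=0$, then $x_c=\bar x$ by (3.2). Otherwise $\|\Psi(x_c)\|^{q-1}\le a^2M/c$. For $q>1$, this and (3.2) give the rate estimate. For $q\le1$, the left-hand side is at least $1$, which is impossible when $c>a^2M$. Enlarging $M$ gives both assertions as stated. □

The ball in (1.3) may equally be taken in any other norm, since $u^k-\bar x=o(t_k)$ still places $u^k$ in it.

**Remark 3.1** The proof never uses stationarity of $x_c$, so it also covers inexact solutions. Under the assumptions of the theorem, suppose that $x_c\in B(\bar x,\delta)$ solves (1.3) only to within $\tau\ge0$ in value. Then, for suitable $\bar\delta$ and $M$,

$$\|x_c-\bar x\|\le M(\|\Psi(x_c)\|+\sqrt\tau).$$

Indeed, in the argument by contradiction we now also have $\tau_k=o(t_k^2)$, and this term is merely added to the right-hand sides of (3.3) and (3.4).

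If $q>1$ and $\tau=O(c^{-2/(q-1)})$ as $c\to+\infty$, then (3.5) becomes $c\|\Psi(x_c)\|^q=O(\|\Psi(x_c)\|+c^{-1/(q-1)})$. Hence either $\|\Psi(x_c)\|\le c^{-1/(q-1)}$ or $c\|\Psi(x_c)\|^{q-1}=O(1)$, and (1.4) remains valid.

## 4 Further results for smooth penalties

Now let $q>1$ and let $\rho$ be the $\ell_q$ norm, so that

$$\psi(x)=\sum_{j=1}^l|h_j(x)|^q+\sum_{i=1}^m(\max\{0,g_i(x)\})^q. \tag{4.1}$$

Define the multiplier estimate $\nu_c(x)=(\lambda,\mu)$ by

$$\lambda_j=qc\,|h_j(x)|^{q-1}\operatorname{sign}h_j(x),\qquad\mu_i=qc\,(\max\{0,g_i(x)\})^{q-1}.$$

Then $\varphi_c'(x)=\frac{\partial L}{\partial x}(x,\nu_c(x))$ for $x$ near $\bar x$. The following result is [8, Proposition 4.1].

**Proposition 4.1** *Under the assumptions of Theorem 3.1, let $\psi$ be given by (4.1) with $q>1$, and fix $\delta\in(0,\bar\delta]$.*

*Then, for large $c$, every global solution $x_c$ of (1.3) is an unconstrained local minimizer of $\varphi_c$, and*

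$$\nu_c(x_c)-\bar\nu=O(c^{-1/(q-1)})\quad\text{as } c\to+\infty.$$

*Proof* For $x\in B(\bar x,\varepsilon)$ we have $\nu_c(x)-\bar\nu\in K$. If in addition $\varphi_c'(x)=0$, then (2.2) gives

$$\kappa\|\nu_c(x)-\bar\nu\|\le\|F'(x)^\top(\nu_c(x)-\bar\nu)\|=\left\|\frac{\partial L}{\partial x}(x,\bar\nu)\right\|=O(\|x-\bar x\|) \tag{4.2}$$

as $x\to\bar x$, uniformly in $c$. By Theorem 3.1, $x_c-\bar x=O(c^{-1/(q-1)})$. So for large $c$ the point $x_c$ is interior to $B(\bar x,\delta)$, and (4.2) applies to it. □

Recall that *LICQ* means linear independence of the gradients $h_j'(\bar x)$, $j=1,\dots,l$, and $g_i'(\bar x)$, $i\in A$. At a stationary point it implies SMFCQ. The strong second-order sufficient condition (*SSOSC*) requires $\langle H\xi,\xi\rangle>0$ for every nonzero $\xi$ in

$$C_+=\{\xi\mid h'(\bar x)\xi=0,\ g_{A_+}'(\bar x)\xi=0\}.$$

It implies SOSC. Indeed, for $\xi\in C$ the nonpositive numbers $\bar\mu_i\langle g_i'(\bar x),\xi\rangle$ have the sum $-\langle f'(\bar x),\xi\rangle\ge0$, so they all vanish and $\xi\in C_+$.

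The next result is [8, Theorem 4.1], derived there from Robinson's theorem on strong regularity [13].

**Theorem 4.1** *Let $f$, $h$ and $g$ be twice continuously differentiable near a stationary point $\bar x$ of problem (1.1), and let LICQ and SSOSC hold. Let $\psi$ be given by (4.1) with $q=2$.*

*Then there exist $\delta>0$ and $\bar c>0$ such that, for every $c\ge\bar c$, the function $\varphi_c$ has exactly one stationary point $x_c$ in $B(\bar x,\delta)$, and this point is a local minimizer. Both $x_c$ and $\nu_c(x_c)=2c\Psi(x_c)$ are Lipschitz-continuous functions of $1/c$, and*

$$x_c-\bar x=O(1/c),\qquad 2c\Psi(x_c)-\bar\nu=O(1/c)\quad\text{as } c\to+\infty.$$

*Proof* Theorem 3.1 and Proposition 4.1 provide a local minimizer satisfying the two estimates. Put $\sigma=1/(2c)$, and call $(x,\nu)$ a $\sigma$-pair if

$$\frac{\partial L}{\partial x}(x,\nu)=0,\qquad\Psi(x)=\sigma\nu.$$

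This says that $\varphi_c'(x)=0$ and $\nu=\nu_c(x)$. Uniqueness and Lipschitz continuity both follow if there are $\delta>0$ and $\ell>0$ such that

$$\|(x-\tilde x,\nu-\tilde\nu)\|\le\ell\,|\sigma-\tilde\sigma|$$

for every $\sigma$-pair $(x,\nu)$ and every $\tilde\sigma$-pair $(\tilde x,\tilde\nu)$ with $x,\tilde x\in B(\bar x,\delta)$ and $\sigma,\tilde\sigma\in(0,\delta]$.

Suppose not. Then there are sequences of such pairs with $x^k,\tilde x^k\to\bar x$, with $\sigma_k,\tilde\sigma_k\to0$, and with

$$t_k:=\|(x^k-\tilde x^k,\nu^k-\tilde\nu^k)\|>k|\sigma_k-\tilde\sigma_k|.$$

By (4.2), $\nu^k,\tilde\nu^k\to\bar\nu$. We may assume that $(x^k-\tilde x^k,\nu^k-\tilde\nu^k)/t_k\to(\xi,\omega)\ne0$. The components of $\omega$ that correspond to inactive constraints are zero. Since $\partial L/\partial x$ is continuously differentiable and vanishes at both pairs,

$$H\xi+F'(\bar x)^\top\omega=0. \tag{4.3}$$

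Next,

$$\Psi(x^k)-\Psi(\tilde x^k)=\sigma_k(\nu^k-\tilde\nu^k)+(\sigma_k-\tilde\sigma_k)\tilde\nu^k=o(t_k).$$

Hence the mapping $G=F-\Psi=(0,\min\{0,g\})$ satisfies

$$\frac{G(x^k)-G(\tilde x^k)}{t_k}\to F'(\bar x)\xi. \tag{4.4}$$

For $i\in A_+$ and large $k$, the multipliers $\mu_i^k$ and $\tilde\mu_i^k$ are positive, and so are $g_i(x^k)$ and $g_i(\tilde x^k)$. The corresponding components of $G$ therefore vanish at both points, and (4.4) gives $\xi\in C_+$. Moreover, $\langle\nu^k,G(x^k)\rangle=\langle\tilde\nu^k,G(\tilde x^k)\rangle=0$, so

$$\langle\nu^k-\tilde\nu^k,\,G(x^k)-G(\tilde x^k)\rangle=-\langle\nu^k,G(\tilde x^k)\rangle-\langle\tilde\nu^k,G(x^k)\rangle\ge0.$$

Dividing by $t_k^2$ and using (4.4), we get $\langle\omega,F'(\bar x)\xi\rangle\ge0$. By (4.3), $\langle H\xi,\xi\rangle\le0$, so $\xi=0$ by SSOSC. Then (4.3) and LICQ give $\omega=0$, a contradiction. □

## 5 An illustrating example

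Sharpness of the rates in Theorem 3.1 and Proposition 4.1 is shown in [8, Sect. 5]. It is asked in [8, Sect. 6] whether solutions of the quadratic penalty subproblem can fail to be locally unique under SMFCQ and SOSC. They can, even under LICQ. The example adapts the mechanism of Robinson's example of a perturbed quadratic program with several local minimizers (see [13, 14]). Here the penalty itself generates the perturbation, through an additional variable.

**Example 5.1** Let $n=3$, $l=1$, $m=2$, and

$$f(x)=\tfrac12(x_1^2+x_2^2)+2x_1x_2-x_3(1+x_1+x_2),\qquad h(x)=x_3,\qquad g(x)=(-x_1,-x_2).$$

The point $\bar x=0$ is stationary and satisfies LICQ, with $\bar\lambda=1$ and $\bar\mu=0$. On $C=\{\xi\mid\xi_1\ge0,\ \xi_2\ge0,\ \xi_3=0\}$ we have $\langle H\xi,\xi\rangle=\xi_1^2+\xi_2^2+4\xi_1\xi_2$, so SOSC holds.

Take the quadratic penalty, a small $\delta<1/2$, and a large $c$. By Proposition 4.1, any global solution $x$ of (1.3) is an unconstrained local minimizer of $\varphi_c$. Suppose that $x_1=x_2=s$. Stationarity gives

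$$2cx_3=1+2s,\qquad 3s+2c\min\{0,s\}=x_3,$$

so $x_3>0$, and then $s>0$. But for $|t|<s$,

$$\varphi_c(s+t,\,s-t,\,x_3)=\varphi_c(s,s,x_3)-t^2,$$

which contradicts local minimality. Hence $x_1\ne x_2$, and by symmetry $(x_2,x_1,x_3)$ is a second global solution. Both solutions tend to $\bar x$ as $c\to+\infty$, by Theorem 3.1. Thus SSOSC cannot be replaced by SOSC in Theorem 4.1.

## 6 Conclusions

Under SMFCQ and SOSC, the primal rate estimate and the exactness property of power penalties follow from a comparison with one test point. The inequality (2.2) that produces this point also gives the multiplier estimates for the $\ell_q$ penalty with $q>1$. For the quadratic penalty, local uniqueness and Lipschitz continuity under LICQ and SSOSC have a similarly direct proof, and uniqueness can fail under LICQ and SOSC. We have not addressed constraints that are kept outside the penalty, or uniqueness under SMFCQ combined with SSOSC.
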